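# A Confidence Interval with Exact Coverage for the Mean of a Bounded Random Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized confidence bound for the mean of a random variable in $[0,1]$ whose coverage *equals* its nominal level. Equality holds for every sample size, every confidence level, and every distribution with mean in $(0,1)$. The bound of Gaffke and of Learned-Miller and Thomas, now known to be valid, satisfies only the corresponding inequality. For every nondegenerate distribution, our two-sided interval is shorter than theirs by $(1+o(1))/n$ and matches the width of Student's interval up to $o(1/n)$. No valid upper bound excludes a value above the mean with probability greater than ours by more than $O(\log^3 n/n)$, whereas the earlier bound falls short by order at least $n^{-1/2}$.

## 1 Introduction

A confidence bound that covers the mean too rarely is unreliable, and one that covers it too often wastes data. For a bounded random variable of unknown distribution, three familiar options are:

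- Student's interval or the bootstrap, whose error rates can exceed the requested rate;
- a bound with guaranteed coverage, whose error rate is usually below the requested rate;
- rounding the data at random to $\{0,1\}$ and applying a randomized binomial interval, which gives the requested rate but inflates the variance.

Learned-Miller and Thomas (2019) conjectured that a particularly tight bound, also studied by Gaffke (2005), belongs to the second group. Vlassis and Thomas (2026) proved this. We show that the remaining conservatism can be removed for all distributions at once, without inflating the variance.

### 1.1 Problem Statement

Let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $\alpha\in(0,1)$. A possibly randomized upper bound $M$ has *guaranteed coverage* if $\Pr(M\ge\mu)\ge1-\alpha$ for every such distribution. It has *exact coverage* if, in addition, equality holds whenever $0<\mu<1$.

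The bound of Learned-Miller and Thomas, $m_\alpha(\mathbf x)$, is the $(1-\alpha)$-quantile of
$$
\frac{E_0+\sum_{i=1}^n x_iE_i}{E_0+\sum_{i=1}^nE_i},\tag{1}
$$
where the $E_i$ are independent unit exponentials. We define a new bound $M_\alpha$ and prove that:

- it has exact coverage, even under a condition weaker than independence (Theorem 1);
- at every $n\ge2$ it is controlled by $m_\alpha$, and asymptotically it improves on $m_\alpha$ by an explicit term of order $1/n$ with positive mean (Theorems 2 and 3);
- it is admissible, and it is the most accurate of all valid bounds up to $O(\log^3n/n)$ (Proposition 2 and Theorem 4).

Our bound uses one auxiliary random number, and it is not below $m_\alpha$ on every sample. Proposition 3 shows that exact coverage forces both features.

## 2 A Confidence Bound with Exact Coverage

Fix a sample $\mathbf x\in[0,1]^n$ and a candidate mean $t\in(0,1)$. Put $y_i=x_i-t$ and
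$$
P_i(\theta)=\prod_{j\ne i}(1+\theta y_j),\qquad
A_i=\int_0^{1/t}P_i(\theta)\,d\theta,\qquad
B_i=\int_{-1/(1-t)}^0P_i(\theta)\,d\theta .
$$
Every factor is positive for $-1/(1-t)<\theta<1/t$. For $\gamma\in[0,1]$, define
$$
h_\gamma(\mathbf x,t)=\gamma+\sum_{i=1}^n y_i\min\{\gamma A_i,\,(1-\gamma)B_i\}.\tag{2}
$$
Let $V$ be uniform on $(0,1)$ and independent of the sample. Our bound is
$$
M_\alpha=\sup\{t\in(0,1):h_{1-\alpha}(\mathbf X,t)\ge V\},\qquad\sup\emptyset=0.\tag{3}
$$
The same $V$ is used at all levels. The bound does not depend on the order of the observations.

> **Theorem 1.** Let $n\ge1$ and $0<\mu<1$. Suppose that $X_1,\dots,X_n\in[0,1]$ satisfy $\mathbf E[X_i\mid X_j,\ j\ne i]=\mu$ for every $i$, as independent variables with mean $\mu$ do. Then for every $\alpha\in(0,1)$,
> $$\Pr(M_\alpha\ge\mu)=1-\alpha\qquad\text{and}\qquad\Pr(M_{1-\alpha/2}\le\mu\le M_{\alpha/2})=1-\alpha.$$

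## 3 Understanding $h_\gamma(\mathbf x,t)$

The coefficient of $y_i$ in (2) does not involve $x_i$, so $h_\gamma(\mathbf X,\mu)$ has expectation $\gamma$. What needs proof is that $h_\gamma$ lies in $[0,1]$ and is nonincreasing in $t$. It is then the conditional probability that the bound reaches $t$.

### 3.1 Two Formulas

Let $P(\theta)=\prod_j(1+\theta y_j)$. Its values at the ends of the range of integration are
$$
R_+=P(1/t)=\prod_j\frac{x_j}{t},\qquad R_-=P\Big(\frac{-1}{1-t}\Big)=\prod_j\frac{1-x_j}{1-t}.
$$
Since $P'=\sum_iy_iP_i$, we have $\sum_iy_iA_i=R_+-1$ and $\sum_iy_iB_i=1-R_-$. Writing $d_i=\gamma A_i-(1-\gamma)B_i$, we obtain
$$
h_\gamma=\gamma R_+-\sum_{i:\,d_i>0}y_id_i\tag{4}
$$
and
$$
h_\gamma=1-(1-\gamma)R_-+\sum_{i:\,d_i<0}y_id_i.\tag{5}
$$

### 3.2 Monotonicity

**Lemma 1.** *The function $h_\gamma(\mathbf x,t)$ is continuous, nonincreasing in $t$, and nondecreasing in $\gamma$. Its values lie in $[0,1]$.*

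*Proof.* Continuity is clear. Define
$$
d=\gamma\int_0^{1/t}P-(1-\gamma)\int_{-1/(1-t)}^0P,\qquad
k_i=\gamma\int_0^{1/t}\theta P_i+(1-\gamma)\int_{-1/(1-t)}^0|\theta|P_i>0 .
$$
Because $P=(1+\theta y_i)P_i$,
$$
d=d_i+y_ik_i.\tag{6}
$$
With primes denoting derivatives in $\theta$,
$$
\partial_tP_i=-\theta\big((n-1)P_i-\theta P_i'\big)=(\theta^2P_i)'-(n+1)\theta P_i .
$$
Both moving endpoints, $1/t$ and $-1/(1-t)$, satisfy $d\theta/dt=-\theta^2$. The boundary terms therefore cancel when we differentiate $A_i$ and $B_i$, and
$$
\partial_td_i=-(n+1)k_i<0,\qquad\partial_\gamma d_i=A_i+B_i>0.
$$
In particular, (6) gives $\partial_t(y_id_i)=-(d+ny_ik_i)$.

When only one of $t,\gamma$ varies, each $d_i$ vanishes at most once. So it suffices to check the signs of the derivatives of $h_\gamma$ at points where no $d_i$ vanishes.

Suppose $d\le0$. By (6), $d_i>0$ implies $y_i<0$. Formula (4) gives
$$
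\partial_th_\gamma=\gamma\,\partial_tR_++\sum_{d_i>0}(d+ny_ik_i)\le0,\qquad
\partial_\gamma h_\gamma=R_+-\sum_{d_i>0}y_i(A_i+B_i)\ge0 .
$$

Suppose $d>0$. By (6), $d_i<0$ implies $y_i>0$. Formula (5) gives
$$
\partial_th_\gamma=-(1-\gamma)\partial_tR_--\sum_{d_i<0}(d+ny_ik_i)\le0,\qquad
\partial_\gamma h_\gamma=R_-+\sum_{d_i<0}y_i(A_i+B_i)\ge0 .
$$

Finally, (2) gives $h_0=0$ and $h_1=1$, so $0\le h_\gamma\le1$. ∎

### 3.3 Proof of Theorem 1

By Lemma 1, for $t\in(0,1)$ we have $M_\alpha\ge t$ exactly when $V\le h_{1-\alpha}(\mathbf X,t)$. Hence
$$
\Pr(M_\alpha\ge t\mid\mathbf X)=h_{1-\alpha}(\mathbf X,t).\tag{7}
$$
Take $t=\mu$. The $i$th summand in (2) is $X_i-\mu$ times a bounded function of the other observations, so its expectation is zero. This proves the first identity.

By continuity, $V<h_{1-\alpha}(\mathbf X,\mu)$ implies $M_\alpha>\mu$. Thus $\Pr(M_\alpha=\mu)=0$ at every level. Monotonicity in $\gamma$ gives $M_{1-\alpha/2}\le M_{\alpha/2}$, so the interval covers $\mu$ with probability $(1-\alpha/2)-\alpha/2$. ∎

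### 3.4 An Example

For $n=2$, $t=1/2$ and $\gamma=0.7$, formula (2) gives:

| $\mathbf x$ | $(0,0)$ | $(0,\frac12)$ | $(\frac12,\frac12)$ | $(0,1)$ | $(\frac12,1)$ | $(1,1)$ |
|---|---|---|---|---|---|---|
| $h_\gamma$ | $0$ | $0.4$ | $0.7$ | $0.9$ | $1$ | $1$ |

A distribution on $\{0,\frac12,1\}$ with mean $\frac12$ has masses $(p,1-2p,p)$. Its coverage is $2.8p^2+2.8p(1-2p)+0.7(1-2p)^2=0.7$ for every $p$.

## 4 Bernoulli Distributions

On binary samples, $M_\alpha$ is the randomized binomial bound of Stevens (1950).

**Proposition 1.** *Let $K\sim\operatorname{Binomial}(n,t)$, $\pi_j=\Pr(K=j)$ and $T_j=\Pr(K>j)$. If $\mathbf x$ has $k$ ones and $n-k$ zeros, then*
$$
h_\gamma(\mathbf x,t)=\frac{\min(\gamma,T_{k-1})-\min(\gamma,T_k)}{\pi_k}.
$$

*Proof.* Suppose $j$ ones remain after deleting $x_i$. The substitution $p=t+\theta t(1-t)$ turns $A_i$ and $B_i$ into incomplete beta integrals. It gives $A_i=(1-T_j)/c_j$ and $B_i=T_j/c_j$, where
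$$
c_j=(n-j)t\,\pi_j=(j+1)(1-t)\pi_{j+1}.
$$
The minimum in (2) is thus $g_j/c_j$, with $g_j=\min(\gamma,T_j)-\gamma T_j$. Since $g_{-1}=g_n=0$, summing over the ones and the zeros gives $h_\gamma=\gamma+(g_{k-1}-g_k)/\pi_k$, which is the claim. ∎

This also settles the two means omitted from Theorem 1. If $\mu=1$, then $h_\gamma=\min(\gamma/t^n,1)$, so $\Pr(M_\alpha=1)=1-\alpha$. If $\mu=0$, the upper bound always covers. Hence $M_\alpha$ has exact coverage in the sense of Section 1.1.

## 5 Computing $M_\alpha$

Each $P_i$ has degree at most $n-1$, so Gauss–Legendre quadrature with $\lceil n/2\rceil$ nodes on each side of zero evaluates $A_i$ and $B_i$ exactly. At each node, all the values $P_i=P/(1+\theta y_i)$ are obtained in $O(n)$ arithmetic operations. One evaluation of (2) therefore costs $O(n^2)$. By Lemma 1, we can draw $V$ once and locate (3) by bisection. No Monte Carlo approximation is needed.

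## 6 Related Work

### 6.1 Methods with Guaranteed Coverage

Learned-Miller and Thomas (2019) proved the validity of $m_\alpha$ for a family of two-point distributions. They also showed that it improves on the bounds of Anderson (1969) and Hoeffding (1963). Vlassis and Thomas (2026) proved validity for all independent samples with a common mean. Bissias and Learned-Miller (2026) showed that it is optimal among bounds that rank samples in the same order.

The closest work to ours is that of Ming, Ramdas, Shen, Wang and Waudby-Smith (2026). They prove that Gaffke's interval is first-order efficient but inadmissible. They give an explicit admissible deterministic rule for $n=2$, an existence result for larger $n$, and local improvements, including a randomized one for samples lying entirely on one side of the hypothesized mean. Their improvements dominate Gaffke's rule pointwise. By Proposition 3, no bound with that property has exact coverage.

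Betting methods (Waudby-Smith and Ramdas, 2024; Martinez-Taboada and Ramdas, 2026) form another valid family, and can attain the Gaussian width to first order. Schlag (2008) builds finite-sample tests by random rounding.

### 6.2 Methods without Guaranteed Coverage

Student's interval and the bootstrap have coverage errors that vanish asymptotically. Refined bootstrap methods reduce the error by correcting for skewness (Hall, 1988). Theorem 3 shows that $M_\alpha$ makes the classical skewness correction on average over $V$.

### 6.3 Origins of the Technique

The product $P$ is familiar from empirical likelihood (Owen, 1988) and from betting. The dependence condition in Theorem 1 is the equality form of the co-validity condition of Ming, Shen and Wang (2026). The minimum in (2) is modelled on the solution of Stein's (1972) equation for a half-line, with $A_i$ and $B_i$ in place of the two Gaussian Mills ratios. The distribution $G$ below is the zero-bias transform of Goldstein and Reinert (1997). The Neyman–Pearson argument for Theorem 4 follows the principle that first-order efficiency implies second-order efficiency (Pfanzagl, 1979; Bickel, Chibisov and van Zwet, 1981).

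## 7 Theoretical Analysis

Throughout this section, $\gamma=1-\alpha\in(0,1)$.

### 7.1 Finite-Sample Comparison to $m_\alpha$

**Theorem 2.** *Let $n\ge2$, and let $\mathbf x^-$ be $\mathbf x$ with one smallest observation deleted. Then*
$$
M_\alpha\le\max\Big\{m_\alpha(\mathbf x^-),\ \big(x_1\cdots x_n/V\big)^{1/n}\Big\}.
$$

The second term is at most $V^{-1/n}$ times the sample mean, whatever the confidence level.

*Proof.* Let $t<1$ exceed both terms. It suffices to show that every $d_i\le0$, since (4) then gives $h_\gamma=\gamma R_+<V$.

Fix $i$. Put $y_0=1-t$, and let $j$ range over $0$ and the indices $j\ne i$ with $y_j\ne0$. For $-1/(1-t)<\theta<1/t$, let
$$
\rho_j=\frac1{y_j}+\theta,\qquad H(\theta)=\Pr\Big(\sum_jE_j/\rho_j\le0\Big).
$$
The bound $m_\alpha$ is symmetric and coordinatewise nondecreasing. So $t$ exceeds its value on the sample without $x_i$, and (1) gives $H(0)\ge\gamma$. As $\theta\downarrow-1/(1-t)$, the coefficient of $E_0$ tends to infinity and the negative coefficients stay bounded. Hence $H(\theta)\to0$.

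The vector $(E_j/\rho_j)_j$ has density $f_\theta(s)=\prod_j|\rho_j|e^{-\rho_js_j}$ on the orthant where all $y_js_j>0$. Direct differentiation gives
$$
\partial_\theta f_\theta=\sum_j\rho_j^{-1}\partial_{s_j}(s_jf_\theta).
$$
Integrate this over the part of the orthant where $\sum_js_j\le0$. Only the boundary $\sum_js_j=0$ contributes, and there $f_\theta=(1+\theta y_0)P_i(\theta)f_0$. Therefore
$$
H'(\theta)=P_i(\theta)\,\tau(\theta),\qquad\tau(\theta)=\sum_jb_j\frac{1+\theta y_0}{1+\theta y_j},
$$
where $b_j\ge0$ is the boundary integral of $y_js_jf_0$ and does not depend on $\theta$. Since $y_0\ge y_j$, the function $\tau$ is nondecreasing. Integrating on each side of zero gives
$$
\gamma\le H(0)\le\tau(0)B_i,\qquad1-\gamma\ge1-H(0)\ge\tau(0)A_i .
$$
Thus $\gamma A_i\le\tau(0)A_iB_i\le(1-\gamma)B_i$. ∎

### 7.2 Second-Order Comparison to $m_\alpha$ and Student's Interval

Let $z=\Phi^{-1}(\gamma)$, where $\Phi$ is the standard normal CDF. Write $\bar x$ for the sample mean, and put
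$$
e_i=x_i-\bar x,\qquad\hat\sigma^2=\frac1n\sum_ie_i^2,\qquad\hat\kappa=\frac1n\sum_ie_i^3,\qquad
t_r=\bar x+\frac{z\hat\sigma}{\sqrt n}+\frac rn .
$$
For a distribution with variance $\sigma^2>0$, let $Y=X_1-\mu$, $\kappa=\mathbf E[Y^3]$, and
$$
G(v)=-\mathbf E[Y(v-Y)_+]/\sigma^2 .
$$
This is a CDF with density $\mathbf E[Y\mathbf 1\{Y>v\}]/\sigma^2$ and mean $\kappa/(2\sigma^2)$. The density is positive in the interior of the convex hull of the support of $Y$ and vanishes outside that hull. So $G$ takes each value in $(0,1)$ exactly once.

**Theorem 3.** *For fixed $\alpha$ and i.i.d. observations with $\sigma>0$, almost surely,*
$$
M_\alpha=\bar x+\frac{z\hat\sigma}{\sqrt n}+\frac1n\Big(\frac{(z^2+2)\kappa}{3\sigma^2}-G^{-1}(V)\Big)+o(1/n),
$$
$$
m_\alpha=\bar x+\frac{z\hat\sigma}{\sqrt n}+\frac1n\Big(\frac{(z^2-1)\kappa}{3\sigma^2}+1-\mu\Big)+o(1/n).
$$

Randomization thus enters only at order $1/n$. Averaged over $V$, the coefficient of $1/n$ in $M_\alpha$ is $(2z^2+1)\kappa/(6\sigma^2)$, the Cornish–Fisher correction for the $t$-statistic. We first prove a deterministic estimate.

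**Lemma 2.** *Fix $\alpha$ and constants $\sigma_0,K>0$. Uniformly over samples with $\hat\sigma\ge\sigma_0$, over $|r|\le K$, and over $i$, we have at $t=t_r$*
$$
R_\pm=O(e^{-cn}),\qquad n\hat\sigma^2d_i=\frac{(z^2+2)\hat\kappa}{3\hat\sigma^2}-r-e_i+O(n^{-1/2}),\tag{8}
$$
*for some $c>0$. Uniformly over the same samples,*
$$
m_\alpha=t_0+\frac1n\Big(\frac{(z^2-1)\hat\kappa}{3\hat\sigma^2}+1-\bar x\Big)+O(n^{-3/2}).\tag{9}
$$

*Proof.* Since $\hat\sigma^2\le\bar x(1-\bar x)$, the point $t$ stays away from $0$ and $1$ for large $n$. Hence $|\theta y_j|\le C$ throughout the range of integration. Also,
$$
\sum_jy_j=-z\hat\sigma\sqrt n-r,\qquad\sum_jy_j^2=n\hat\sigma^2+O(1),\qquad\sum_jy_j^3=n\hat\kappa+O(\sqrt n).\tag{10}
$$
Put $u=\theta\hat\sigma\sqrt n$. On $(-1,C]$ we have $\log(1+v)\le v-c_1v^2$ for some $c_1>0$. It follows that $P$ and every $P_i$ are at most $\exp(C_2|u|-c_2u^2)$, with $c_2>0$. The endpoints have $|u|\ge\sigma_0\sqrt n$, which bounds $R_\pm$.

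The same bound makes the region $|u|>n^{1/8}$ negligible in $A_i$ and $B_i$. On its complement, expanding the logarithms and using (10) gives
$$
P_i=e^{-zu-u^2/2}\left[1+\frac1{\hat\sigma\sqrt n}\Big(\frac{\hat\kappa u^3}{3\hat\sigma^2}-(r+e_i)u\Big)+O\Big(\frac{1+u^6}n\Big)\right].
$$
Let
$$
I_k=\int_{\mathbb R}\big(\gamma-\mathbf 1\{u<0\}\big)u^ke^{-zu-u^2/2}\,du .
$$
Then $I_0=0$ because $\Phi(z)=\gamma$. Integration by parts gives $I_1+zI_0=1$, and $I_{k+1}+zI_k=kI_{k-1}$ for $k\ge1$. So $I_1=1$ and $I_3=z^2+2$. Substituting into $\hat\sigma\sqrt n\,d_i=\int(\gamma-\mathbf 1\{u<0\})P_i\,du$ proves (8).

For (9), the CDF of (1) at $t_r$ is $\Pr(W\le0)$, where $W=\sum_{j=0}^ny_jE_j$ and $y_0=1-t_r$. By (10), the first four cumulants of $W$ are
$$
-z\hat\sigma\sqrt n-r+1-t_r,\qquad n\hat\sigma^2+O(1),\qquad2n\hat\kappa+O(\sqrt n),\qquad O(n).
$$
Since $|y_j|\le1$, its characteristic function has modulus
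$$
\prod_j(1+\omega^2y_j^2)^{-1/2}\le(1+\omega^2)^{-n\hat\sigma^2/2}.
$$
Fourier inversion therefore yields the one-term Edgeworth expansion with uniform remainder $O(1/n)$ (Feller, 1971, Chapter XVI). Here it reads
$$
\Pr(W\le0)=\gamma+\frac{\Phi'(z)}{\hat\sigma\sqrt n}\Big(r-(1-\bar x)-\frac{(z^2-1)\hat\kappa}{3\hat\sigma^2}\Big)+O(1/n).
$$
Because $|\hat\kappa|\le\hat\sigma^2$, the bracket vanishes at a bounded value of $r$. The CDF crosses $\gamma$ within $O(n^{-1/2})$ of that value, which proves (9). ∎

*Proof of Theorem 3.* The expansion of $m_\alpha$ follows from (9) and the strong law. Put $b=(z^2+2)\kappa/(3\sigma^2)$. By (4), (8) and the strong law, almost surely for every rational $r$,
$$
h_\gamma(\mathbf X,t_r)=-\frac1{n\hat\sigma^2}\sum_ie_i(b-r-e_i)_++o(1)\longrightarrow G(b-r).
$$
The limit exceeds $V$ when $r<b-G^{-1}(V)$ and is below $V$ when $r>b-G^{-1}(V)$. Monotonicity in $t$ completes the proof. ∎

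**Corollary 1.** *Under the assumptions of Theorem 3, let $w_n$ be the width of Student's two-sided interval at confidence $1-\alpha$. Almost surely, $[M_{1-\alpha/2},M_{\alpha/2}]$ has width $w_n+o(1/n)$, while $[1-m_{\alpha/2}(\mathbf 1-\mathbf X),\,m_{\alpha/2}(\mathbf X)]$ has width $w_n+1/n+o(1/n)$.*

*Proof.* We have $w_n=2\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n+O(n^{-3/2})$. Our two endpoints have the same $1/n$ term, which cancels. In the second interval the skewness terms cancel, leaving $(1-\mu)/n+\mu/n$. ∎

### 7.3 Comparison to Every Bound with Guaranteed Coverage

**Proposition 2.** *If $M'(\mathbf x,V)\le M_\alpha(\mathbf x,V)$ everywhere and $M'$ has guaranteed coverage, then for every $\mathbf x$ the two bounds agree for almost every $V$.*

*Proof.* Fix $\mathbf x$ and a rational $t\in(0,1)$. By adding masses at $0$ and $1$, choose a distribution with mean $t$ that gives positive mass to each $x_i$. Under it, Theorem 1 and the coverage of $M'$ force $\Pr(M'<t\le M_\alpha)=0$. Since $\mathbf x$ has positive probability, the same holds conditionally on $\mathbf X=\mathbf x$. Take the union over rational $t$. ∎

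The accuracy of an upper bound is measured by how rarely it reaches values $t>\mu$. In the next theorem, the competitor may be designed for the particular distribution and the particular $t$.

**Theorem 4.** *Fix $\alpha$ and a distribution $F$ on $[0,1]$ with $\sigma>0$. There is a constant $C$ such that, for all $n\ge2$, all $t\in(\mu,1)$, and every possibly randomized bound $M'$ with guaranteed coverage,*
$$
\Pr\nolimits_F(M_\alpha\ge t)\le\Pr\nolimits_F(M'\ge t)+\frac{C\log^3n}{n}.\tag{11}
$$
*In contrast,*
$$
\liminf_{n\to\infty}\ \sqrt n\,\sup_{\mu<t<1}\big[\Pr\nolimits_F(m_\alpha\ge t)-\Pr\nolimits_F(M_\alpha\ge t)\big]>0.\tag{12}
$$

*Proof.* We may assume that $n$ is large.

*Localization.* Let $K_0=(z^2+2)/3+2$, and suppose $\hat\sigma\ge\sigma/2$. By (8), every $d_i$ is positive at $t_{-K_0}$ and negative at $t_{K_0}$. Formulas (4) and (5) and Lemma 1 then give, with $\eta=O(e^{-cn})$,
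$$
h_\gamma(\mathbf x,t)\ge1-\eta\quad\text{for }t\le t_{-K_0},\qquad h_\gamma(\mathbf x,t)\le\eta\quad\text{for }t\ge t_{K_0}.\tag{13}
$$
By Hoeffding's inequality, $\Pr_F(\hat\sigma<\sigma/2)$ is exponentially small.

Put $s=\sqrt n(t-\mu)/\sigma$. For a large constant $K_1$, (13) and Hoeffding's inequality give $\Pr_F(M_\alpha\ge t)=O(1/n)$ whenever $s>K_1\sqrt{\log n}$. It remains to treat $0<s\le K_1\sqrt{\log n}$.

*Change of measure.* Define $Q$ by $dQ/dF=1+\lambda(x-\mu)$, where $\lambda=(t-\mu)/\sigma^2$. For large $n$ this is a distribution on $[0,1]$ with mean $t$. Let
$$
L=\prod_i\big(1+\lambda(X_i-\mu)\big),\qquad a=e^{sz-s^2/2}\le e^{z^2/2}.
$$
Write $h=h_\gamma(\mathbf X,t)$ and $h'=\Pr(M'\ge t\mid\mathbf X)$. By Theorem 1, $\mathbf E_Qh=\gamma\le\mathbf E_Qh'$. Consequently,
$$
\mathbf E_F[h-h']\le\mathbf E_F\big[(h-h')(1-aL)\big].\tag{14}
$$

*Bounding the right side of (14).* Let $T=\sqrt n(\bar x-\mu)/\sigma$, and let $\mathcal E$ be the event
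$$
|T|\le K_2\sqrt{\log n},\qquad\Big|\frac1n\sum_i(X_i-\mu)^2-\sigma^2\Big|\le K_2\sqrt{\frac{\log n}{n}}.
$$
The first two moments of $Q$ differ from those of $F$ by $O(\lambda)$. So for large $K_2$, Hoeffding's inequality shows that $\mathcal E^c$ has probability $O(1/n)$ under both distributions. Its contribution to (14) is at most $\Pr_F(\mathcal E^c)+a\Pr_Q(\mathcal E^c)=O(1/n)$.

Put $\Delta=T-s+z$ and $\varepsilon=n^{-1/2}\log n$. On $\mathcal E$, Taylor expansion gives $\log L=sT-s^2/2+O(s\varepsilon)$, and $\hat\sigma=\sigma+O(\varepsilon)$. Hence
$$
\log(aL)=s\big(\Delta+O(\varepsilon)\big),\qquad\sqrt n\,(t_{\pm K_0}-t)/\sigma=\Delta+O(\varepsilon).
$$
For a large constant $K_3$, there are three cases on $\mathcal E$.

- If $\Delta>K_3\varepsilon$, then $aL\ge1$, and $h\ge1-\eta$ by (13). The integrand is at most $\eta aL$.
- If $\Delta<-K_3\varepsilon$, then $aL\le1$ and $h\le\eta$. The integrand is at most $\eta$.
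- If $|\Delta|\le K_3\varepsilon$, the integrand is $O(s\varepsilon)$. By the Berry–Esseen theorem, this event has probability $O(\varepsilon)$ under $F$.

The total is $O(1/n+\eta+s\varepsilon^2)=O(\log^3n/n)$. Together with (7), this proves (11).

*Proof of (12).* Let $\chi$ clip its argument to $[\mu,\mu+n^{-1/2}]$. Then
$$
n\int_\mu^{\mu+n^{-1/2}}\big[\Pr(m_\alpha\ge t)-\Pr(M_\alpha\ge t)\big]\,dt=n\,\mathbf E\big[\chi(m_\alpha)-\chi(M_\alpha)\big].\tag{15}
$$
By (9) and (13), $n|m_\alpha-M_\alpha|$ is bounded by a constant outside an event of exponentially small probability. By Theorem 3,
$$
n(m_\alpha-M_\alpha)\longrightarrow1-\mu-\kappa/\sigma^2+G^{-1}(V).
$$
Also, $\sqrt n(m_\alpha-\mu)$ is independent of $V$ and converges in distribution to $N\sim\mathcal N(z\sigma,\sigma^2)$. So (15) converges to
$$
\Big(1-\mu-\frac{\kappa}{2\sigma^2}\Big)\Pr(0<N<1).
$$
Since $Y\le1-\mu$, we have $\kappa\le(1-\mu)\sigma^2$. The first factor is therefore at least $(1-\mu)/2>0$. The left side of (15) is at most $\sqrt n$ times the supremum in (12), which completes the proof. ∎

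### 7.4 What Exact Coverage Requires

**Proposition 3.** *For any $n\ge1$ and $\alpha\in(0,1)$, a bound $M$ with exact coverage cannot be deterministic, and it cannot satisfy $M\le m_\alpha$ on all samples.*

*Proof.* Suppose $M$ is deterministic. For each $t$, its coverage under $\operatorname{Bernoulli}(t)$ is the value of one of the finitely many polynomials $t\mapsto\Pr_t(\mathbf X\in S)$, with $S\subseteq\{0,1\}^n$. Each of these equals $0$ or $1$ at $t=0$, so each equals $\gamma$ at only finitely many points. This contradicts exact coverage.

Now suppose $M\le m_\alpha$. By (1), we can choose $t$ with $m_\alpha(\frac12,\dots,\frac12)<t<1$. Then $\varphi(\mathbf x)=\Pr(M\ge t\mid\mathbf x)$ vanishes on $\{0,\frac12\}^n$. Consider the polynomial
$$
\sum_{\mathbf x\in\{0,1/2,1\}^n}\varphi(\mathbf x)\prod_ip_{x_i}
$$
on the line of real vectors $(p_0,p_{1/2},p_1)$ with total mass $1$ and mean $t$. It equals $\gamma$ on the open segment where all entries are positive, and hence on the whole line. But it vanishes at the point $(1-2t,2t,0)$ of that line, a contradiction. ∎
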